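# The Worst-Case Ratio of Whittle Index Caching with Waiting Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Whittle index policy of Koley and Singh for a finite cache of dynamic contents, with Poisson requests and content dependent fetching, ageing and waiting costs. A content is fetched after a small batch of requests if it expects to stay in the cache, and after a large batch if it expects to be discarded. We ask how much is lost when this expectation is wrong. Let $\kappa$ be the largest ratio between the two batch sizes of a content. We show that the policy costs at most $(\kappa+3)/2$ times the optimum, and that this constant is exact for every integer $\kappa$. The loss need not average out in large systems. For every large integer $\kappa$ we construct four fixed content classes such that, as the population and the cache grow proportionately, the long term cost stays above $c\kappa$ times the cost of using no cache at all. Here $c>0$ is a small absolute constant. Finally, if each content remembers the index at which it was evicted, the worst-case ratio falls to exactly $2$. All our lower bounds use costs that differ between contents.

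## I. Introduction

A cache of dynamic contents can answer a request with an old copy, fetch a new copy, or hold the request so that one fetch serves a batch. Koley and Singh [1] model these choices as a restless multi-armed bandit and compute its Whittle indices. Their policy is close to optimal in their simulations.

In their solution, the batch size depends on the price of cache space. When space is cheap, a content is fetched after few requests, because the copy is expected to serve many more. When space is expensive, the batch alone must pay for the fetch. The indices are computed as if the price were constant. In an actual cache it moves, and a content can be fetched at a low price and evicted at a high price just afterwards.

In this work, we determine the worst-case cost of this mismatch. We then show that batching itself can keep the price moving in arbitrarily large systems.

### A. Related Work

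Fresh caching with an age-of-version cost is due to Abolhassani et al. [3]. A Whittle index policy without waiting appears in [2]. Without a cache, the problem is Ross's dispatching problem [4]. Both [1] and [2] appeal to Whittle's conjecture [5] for large systems, and neither gives an approximation guarantee.

Weber and Weiss [6] proved the conjecture under a global attractor condition and gave a counterexample without it; see also [7]. Hong et al. study locally unstable bandits numerically in [8]. In [9] they prove a gap of order at least $1/\sqrt N$ to the relaxation for a class of such bandits. Guha et al. [10] give a $2$-approximation for monotone bandits, and show that the Whittle policy can be arbitrarily poor for two non-preemptive machines. Ghosh et al. [11] obtain arbitrarily large losses with many arms as the discount factor tends to one. Our large system bound is for the average cost of a regenerative system, with time tending to infinity before the system size does.

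Our charging argument is in the spirit of Weber's prevailing charge [12]. Accounting through uncached pages is standard in paging; see, e.g., [13]. The instability we use is a resonance of weakly coupled oscillators [15]. Comparing the exponential costs of leaving an equilibrium and of returning to it is an idea of Freidlin and Wentzell [14].

### B. Our Contribution

1. We show that the worst-case ratio of the policy of [1] is exactly $(\kappa+3)/2$ for every integer batch ratio $\kappa$ (Theorem 2). Without waiting, it is $2$.
2. We give a modification, with one extra number per content, whose worst-case ratio is $2$ for all $\kappa$ (Theorem 3).
3. We show that the worst-case ratio remains of order $\kappa$ in the large system limit, even against a policy that never uses the cache (Theorem 4).

The upper bounds hold for all parameters. The lower bounds use content dependent costs, which the model of [1] permits.

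## II. System Model

We use the model of [1], with $N$ contents and $M<N$ slots.

*Requests and costs.* Content $n$ is requested according to a Poisson process of rate $r_n$, and $\beta=\sum_n r_n$. Serving a request with a copy fetched $\tau$ time units ago has expected cost $a_n\tau$. A fetch costs $f_n$ and serves all waiting requests for the content. Each waiting request costs $w_n$ per unit time. All parameters are positive. A content is served or fetched only at its own request epochs, and a fetched copy may be cached or discarded. Let $J^*$ be the optimal long term average cost.

*Batch sizes.* Fix a content and omit its subscript. Let
$$\Phi(\theta)=\frac1r\sum_{j\ge0}(\theta-jw)^+ .\tag{1}$$
Define $T,\theta^*,\hat\theta,K,\hat K$ by
$$\tfrac12raT^2+\Phi(raT)=f,\quad \theta^*=raT,\quad \Phi(\hat\theta)=f,\quad K=\lfloor\theta^*/w\rfloor+1,\quad \hat K=\lfloor\hat\theta/w\rfloor+1.\tag{2}$$
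With unlimited capacity, it is optimal to serve a copy up to age $T$ and then to fetch at the $K$th further request, and the optimal cost is $\theta^*$ [1, Theorem 1]. Without a cache, fetching at every $\hat K$th request costs $\hat\theta$. We define
$$J_0=\sum_n\hat\theta_n\ \ge J^*,\qquad \kappa=\max_n\hat K_n/K_n ,$$
and call $\kappa$ the *batch ratio*. A cached copy is *fresh* if its age is below $T$, and *stale* otherwise.

### A. The Whittle Index Policy

Let $q(y)=(1-e^{-\beta y})/\beta$. For $0\le\tau\le T$, let $y\ge0$ solve the first equation below, and define $\theta(\tau)$ and $W(\tau)$ by the other two:
$$\tfrac12ra\tau^2+ra\tau q(y)+\Phi\big(ra(\tau+y)\big)=f,\qquad \theta(\tau)=ra(\tau+y),\qquad W(\tau)=ra\,(y-q(y)).\tag{3}$$
These are the equations of [1, Theorems 2 and 5], with $y=\tilde\tau-\tau$. A fresh copy has index $W(\tau)$, and a stale copy has index $0$. Put $I=W(0)\le\hat\theta$.

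An uncached content with $k\ge K$ requests, counting the current one, has index
$$U(k)=\begin{cases}W(\tau)\ \text{ where }\theta(\tau)=kw,&K\le k<\hat K,\\ I,&k\ge\hat K.\end{cases}\tag{4}$$
This is the least holding cost at which the state is passive, as in the definition in [1]. (We use the floor equation in the form derived in the appendix of [1], which includes the update rate.)

On a request, the policy acts as follows.

1. A fresh copy is served.
2. Otherwise the request waits if $k<K$. A cached stale content is fetched when $k=K$.
3. An uncached content with $k\ge K$ is fetched and cached if $U(k)$ exceeds the least index in the cache. A copy of least index is then evicted.
4. Failing that, it is *refused* and keeps waiting if $k<\hat K$. It is fetched and discarded if $k=\hat K$.

Ties are broken in a fixed order. Let $J_W$ be the long term average cost of this policy. From any state, with probability bounded below, the system reaches in bounded time the state with empty queues and stale copies of contents $1,\dots,M$. Hence $J_W$ does not depend on the initial state, and we start from this one.

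## III. Finite Systems

The following lemma collects the properties of the index that we need.

**Lemma 1.** *Let $0\le\tau\le T$ and $d=T-\tau$.*

(a) *$\theta(\tau)$ and $W(\tau)$ decrease continuously and strictly, from $\hat\theta$ and $I$ to $\theta^*$ and $0$.*

(b) *$\theta(\tau)-\theta^*\le W(\tau)$ and $\frac12rad^2\le\Phi(\theta(\tau))-\Phi(\theta^*)$.*

(c) *$r^2ad^2\le(K+\hat K)W(\tau)$.*

(d) *For small $d$, $W(\tau)=\varphi d+O(d^2+1/\beta)$, where $\varphi=ra(1+rT/K)$.*

*Proof:* See Appendix A. ∎

### A. The Exact Ratio

**Theorem 2.** *Every system satisfies $J_W\le\frac{\kappa+3}{2}J^*$. For every integer $\kappa\ge1$ the constant cannot be lowered, even with $M=1$ and $N=3$.*

*Proof:* *Two lower bounds.* Let $\Sigma$ be the sum of the $N-M$ smallest $I_n$. We claim that
$$J^*\ge\sum_n\theta_n^*,\qquad J^*\ge\Sigma.\tag{5}$$
The first bound follows by removing the capacity constraint.

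For the second, take any policy and a period in which a content is uncached, ending with its next fetch. Call the time after $j$ requests of the period have arrived *phase $j$*. Each phase ends at rate $r$, so in expectations we may replace its length by $1/r$. A period with $k$ requests then has length $k/r$. Its cost is at least $f+\sum_{j<k}jw/r$, which is at least $k\hat\theta/r$ because $f=\Phi(\hat\theta)$. So an uncached content costs at least $\hat\theta\ge I$ per unit time on average. At least $N-M$ contents are uncached at all times, which proves (5).

*Cycles.* Under the index policy, a fetched copy is *released* at some age $\tau\le T$, when it is evicted, is discarded or turns stale. The content then passes through phases $0,\dots,k-1$, with $K\le k\le\hat K$, and is fetched again. In expectations, the cost of this cycle minus $\theta^*$ times its length is
$$f+\tfrac12ra\tau^2-\theta^*\tau+\sum_{j<k}\frac{jw-\theta^*}{r}=\tfrac12ra(T-\tau)^2+\sum_{j=K}^{k-1}\frac{jw-\theta^*}{r}.\tag{6}$$
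The equality uses (2). An unfinished last cycle contributes $O(1)$.

*Charges.* If content $n$ is uncached, let $Y_n(t)$ be the largest index at which it has been evicted, discarded or refused since its last fetch, or $0$ if there is none. If it is cached, let $Y_n(t)=0$.

In phases $0,\dots,K-1$ we have $Y\ge W(\tau)$. By Lemma 1(c), the first term on the right of (6) is at most $\frac{\kappa+1}{2}\cdot KW(\tau)/r$. A phase $j\ge K$ begins with a refusal, so in that phase $Y\ge U(j)\ge jw-\theta^*$ by Lemma 1(b). Therefore
$$J_W\le\sum_n\theta_n^*+\frac{\kappa+1}{2}\,\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\sum_nY_n(s)\,ds.\tag{7}$$

Fix $x\ge0$, and let $N_x$ count the contents with $I_n>x$. Whenever some $Y_n$ rises above $x$, all $M$ copies cached after that decision have index above $x$. Their contents are thus among the $N_x$. So are all contents with $Y_n>x$, and these are uncached. Hence at all times at most $(N_x-M)^+$ contents have $Y_n>x$.

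Integrating over $x$ gives $\sum_nY_n(t)\le\Sigma$. The upper bound now follows from (5) and (7).

*Tightness.* Let $M=1$ and let $\varepsilon$ be small. Take the following contents.

- Content 1 has $r=w=1$ and $f=\kappa(\kappa+1)/2-\varepsilon$, with $a$ so small that $\theta^*\le\varepsilon$. Then $K=1$, $\hat K=\kappa$ and $\hat\theta=\kappa-\varepsilon/\kappa$.
- Content 2 has $r=1/\varepsilon$, $f=\kappa\varepsilon$ and $w=2\kappa$, with $a$ such that $T=\varepsilon^2$. Then $\hat K=1$, $\hat\theta=\kappa$ and $\theta^*=\kappa/(1+\varepsilon/2)$.
- Content 3 has $rf=\varepsilon$ and $a=w=1$. Then $\hat K=1$ and $\hat\theta=\varepsilon$.

As $r_3\to\infty$ we have $\beta\to\infty$, so $I_1\to\hat\theta_1$ and $I_2\to\hat\theta_2$. For large $r_3$ this gives $I_2>I_1$ and $U_1(1)>\varepsilon\ge I_3$.

A request for content 1 therefore causes a fetch unless the slot holds content 1 or a fresh copy of content 2. Every request for content 2 evicts content 1, so the first event occupies at most a fraction $\varepsilon$ of the time. The second occupies at most $r_2T_2=\varepsilon$. Hence $J_W\ge(1-2\varepsilon)f_1+\theta_2^*$.

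Keeping content 1 permanently costs at most $\kappa+2\varepsilon$. The ratio of these two bounds tends to $(\kappa+3)/2$ as $\varepsilon\to0$. ∎

**Remark 1 (No waiting).** For large waiting costs, $K=\hat K=1$ and the policy is that of [2]. Its worst-case ratio is thus exactly $2$.

### B. Remembering the Eviction Price

We now add one rule. A content evicted or discarded at age $\tau<T$ waits until it has
$$k(\tau)=\lfloor\theta(\tau)/w\rfloor+1$$
requests, and only then follows steps 3 and 4. This is the batch size that is optimal at the price $W(\tau)$ at which it left.

**Theorem 3.** *The modified policy costs at most $2J^*$ in every system, and the constant $2$ cannot be lowered.*

*Proof:* Define $Y_n$ as before, without counting forced waits as refusals. The bound $\sum_nY_n\le\Sigma$ still holds. By Lemma 1(b) and (1),
$$\tfrac12ra(T-\tau)^2+\sum_{j=K}^{k(\tau)-1}\frac{jw-\theta^*}{r}\le\frac{k(\tau)\,(\theta(\tau)-\theta^*)}{r}\le\frac{k(\tau)W(\tau)}{r}.$$
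We charge this to the first $k(\tau)$ phases, in which $Y\ge W(\tau)$. Later phases begin with refusals and are charged as before. So (7) holds with $1$ in place of $(\kappa+1)/2$. For $\kappa=1$ the two policies coincide, so tightness follows from Theorem 2. ∎

A static placement of the $M$ contents with the largest $\hat\theta_n$ is also within a factor $2$, by the proof of (5). Theorem 3 shows that an index policy can keep this guarantee while remaining dynamic.

## IV. Large Systems

In the example of Theorem 2, the price moves because there is only one slot. With many slots, one might expect it to settle down. The following theorem shows that it need not.

From now on $N$ is a scale parameter. Class $i$ has $\lfloor m_iN\rfloor$ contents, the capacity is $\lfloor mN\rfloor$, and the parameters of a content depend only on its class.

**Theorem 4.** *There is a constant $c>0$ with the following property. For every sufficiently large integer $\kappa$ there is a family of systems with four classes and batch ratio $\kappa$ such that*
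$$\liminf_{N\to\infty}\frac{J_W}{J^*}\ \ge\ \liminf_{N\to\infty}\frac{J_W}{J_0}\ \ge\ c\kappa .$$
*The proportions $m_i,m$ and three of the classes do not depend on $\kappa$.*

*Proof:* See Appendices B–E. ∎

We outline the argument. Three *main* classes demand slightly more space than is available, so some copies are evicted while fresh. Call such a copy a *ghost* until it would have turned stale. Early evictions bring later fetches forward, and the scaled number of ghosts approximately satisfies
$$D=(1+h*D)^+$$
for an explicit kernel $h$.

We tune two classes with large batches so that the constant solution is weakly unstable. We show that the system is almost never near this solution. We also show that it would be near it after any long stretch with few stale copies. So stale copies keep appearing in bulk, and the price keeps falling to zero. The fourth class, the *probes*, enters whenever this happens and is evicted when the price rises again.

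**Remark 2 (Asymptotic optimality).** By Theorems 2 and 4, the worst limiting ratio is $\Theta(\kappa)$. In particular, the asymptotic optimality asserted in [1, Remark 1] does not extend to content dependent costs, even up to a constant factor. Our constant $c$ is very small, and we make no claim about typical parameters.

## V. Conclusion

We found the exact worst-case ratio of Whittle index caching with waiting costs (Theorem 2). We showed that its linear growth in the batch ratio persists in large systems (Theorem 4), and that remembering the eviction price removes this growth (Theorem 3). We do not know the best constant in Theorem 4. We also do not know whether the ratio is bounded when all contents have the same fetching and waiting costs.

## Appendix

### A. Proof of Lemma 1

Choose units so that $r=a=1$. Then $\beta\ge1$, $\theta^*=T$ and $q\le1-e^{-y}$.

(a) The left side of the first equation in (3) is $\tau^2/2+\tau q(\theta-\tau)+\Phi(\theta)$. It increases strictly in $\theta$. Its $\tau$-derivative $\tau(1-q')+q$ is positive for $\theta>\tau$. Hence $\theta$, $y$ and $W=y-q$ decrease continuously and strictly in $\tau$.

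(b) Subtracting (2) from (3) gives
$$\Phi(\theta)-\Phi(T)=d^2/2+\tau(d-q),\qquad\theta-T=y-d\ge0.\tag{8}$$
Suppose $q>d$. Since $\Phi'\ge1$, (8) gives $y-d\le d^2/2$. But $y-d>y-q\ge\beta q^2/2>d^2/2$, a contradiction. So $q\le d$, and both claims follow from (8).

(c) Let $k=\lfloor\theta/w\rfloor+1\le\hat K$ and $j=k-K$. We show that $d^2\le(2K+j)W$. By (b),
$$d^2/2\le k(y-d)\le kW.$$
This settles $j=0$, so let $j\ge1$.

Suppose $d\ge1+j/2$. Using $\theta<kw$,
$$\Phi(\theta)-\Phi(T)=(K+\tfrac j2)(y-d)+\tfrac j2\big(\theta+T-(k+K-1)w\big)\le(K+\tfrac j2)(y-d)+\tfrac j2(\tau+d).$$
Since $q\le1$, we have $d-q\ge j/2$ and $(1+j/2)(d-q)\ge jd/2$. With (8), these give $d^2/2\le(K+j/2)(y-q)$.

Suppose $d<1+j/2$. Since $e^{-y}\ge(2-y)/(2+y)$,
$$W\ge y^2/(2+y)\ge d^2/(2+d).$$
This suffices unless $K=j=1$ and $1<d<3/2$. In that case $y\ge d+d^2/4\ge5d/4$, so $W\ge25d^2/62>d^2/3$.

(d) By (8), $\theta-T\le Td$. So $\theta<Kw$ for small $d$, and the left side of (8) equals $K(y-d)$. Hence $W=(1+\tau/K)(d-q)+d^2/(2K)$, with $0\le q\le1/\beta$. ∎

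### B. The Four Classes

Let $\Lambda$ be a large integer. The main classes $i=0,1,2$ all have $w=1$ and $f=\Lambda/2$. Put
$$(B_0,L_0)=(\Lambda,\Lambda+1),\quad(B_1,L_1)=\Big(\frac14,\,1-\frac{\pi}{8\Lambda}\Big),\quad(B_2,L_2)=\Big(\frac34,\,1+\frac{9\pi}{8\Lambda}\Big),$$
$$T_i=L_i-B_i,\quad K_i=\lceil\Lambda/L_i\rceil,\quad r_i=\frac{K_i}{B_i},\quad\theta_i^*=\frac{\Lambda+B_i(K_i-1)}{2B_i+T_i},\quad a_i=\frac{\theta^*_i}{r_iT_i}.$$
Then $\theta_i^*-(K_i-1)=(\Lambda-(K_i-1)L_i)/(L_i+B_i)\in(0,1)$, and (2) holds with these values. Note that $K_0=1$. By Lemma 1(b), $U_i(K_i)$ is bounded away from zero for large $\beta$.

Let $g_i$ be the Erlang density of the time taken by $K_i$ requests. Its Laplace transform is $\hat g_i(s)=(1+s/r_i)^{-K_i}$. Let $c_0=\pi^2/8$. For $b>0$, take weights $(\alpha_0,\alpha_1,\alpha_2)$ with sum $1$, proportional to $(1,\,bc_0/\Lambda,\,9bc_0/\Lambda)$. Define
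$$F_i(s)=\frac{1-\hat g_i(s)}{1-\hat g_i(s)e^{-sT_i}},\qquad\Delta=\sum_i\alpha_iF_i.\tag{9}$$

**Lemma 5.** *For large $\Lambda$ there is a $b^*$ with the following property. For $b\ge b^*$ close to $b^*$, the zeros of $\Delta$ in $\operatorname{Re}s\ge0$ are one simple pair $s_0=\mu+\mathrm i\omega$ and $\bar s_0$, with $\omega>0$ and $\operatorname{Re}\Delta'(s_0)>0$. Moreover, $\mu=0$ at $b^*$ and $\mu>0$ for $b>b^*$.*

*Proof:* Let $b$ range over a small closed interval centred at $5/2$, and let $\Lambda\to\infty$. We have $1/F_0=1+(1-e^{-s})/(\Lambda s)\to1$ uniformly on $\operatorname{Re}s\ge-1$. So at a zero with $\operatorname{Re}s\ge0$, some $j\in\{1,2\}$ has $|F_j(s)|$ of order at least $\Lambda$. Thus $|1-\hat g_je^{-sT_j}|=O(1/\Lambda)$. Since
$$|\hat g_je^{-sT_j}|\le e^{-T_j\operatorname{Re}s}\big(1+|s|^2B_j^2/K_j^2\big)^{-K_j/2},$$
such an $s$ is bounded. Then $\hat g_je^{-sT_j}=e^{-s}(1+O(1/\Lambda))$, and hence $s=2\pi\mathrm in+c_0\zeta/\Lambda$ with the integer $n$ and $\zeta$ bounded. The case $n=0$ is impossible, since $F_j\to B_j$ there.

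For $n\ne0$, expand $\log\hat g_j=-sB_j+s^2B_j^2/(2K_j)+O(\Lambda^{-2})$. This shows that $\Delta$ converges, locally uniformly in $\operatorname{Re}\zeta>-1$ and uniformly in $b$, to
$$\Gamma_n(\zeta)=1+\frac{b\,(1-(-\mathrm i)^n)}{\zeta+n^2-2\mathrm in}+\frac{b\,(1-\mathrm i^n)}{\zeta/9+n^2+2\mathrm in}.$$
For $\operatorname{Re}\zeta\ge0$, the reciprocal of each denominator lies in the disc with centre and radius $1/(2n^2)$. Each bracket $z\in\{0,2,1\pm\mathrm i\}$ has $\operatorname{Re}z-|z|\ge-1/2$. So $\operatorname{Re}\Gamma_n\ge1-b/(2n^2)>0$ for $|n|\ge2$. Finally,
$$\Gamma_1(\zeta)=\frac{\zeta^2+\big(10+16\mathrm i+b(10-8\mathrm i)\big)\zeta+45-18b}{(\zeta+1-2\mathrm i)(\zeta+9+18\mathrm i)}.$$
At $b=5/2$ the roots are $0$ and $-35+4\mathrm i$. At the first root, $\operatorname{Re}\Gamma_1'=7/9$ and $d\zeta/db=18/(35-4\mathrm i)$, which has positive real part.

By Hurwitz's theorem, for large $\Lambda$ there is a simple zero $s_0(b)$, continuous in $b$, with $\operatorname{Re}\Delta'(s_0)>0$. Its real part goes from negative to positive across the interval. No zero other than $s_0,\bar s_0$ lies in $\operatorname{Re}s\ge0$. Let $b^*$ be the last point at which $\operatorname{Re}s_0=0$. ∎

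Batching is essential here. If $K_i=1$, then $1/F_i=1+r_i\int_0^{T_i}e^{-su}du$. For $\operatorname{Re}s\ge0$ and $\operatorname{Im}s>0$, this gives $\operatorname{Im}F_i>0$ or $F_i=1$. So no mixture of such classes has a zero there.

*Kernels.* Fix $\Lambda$. Let $\mathcal U_i$ be the renewal measure with transform $1/(1-\hat g_ie^{-sT_i})$, and let $\varrho_i=\mathcal U_i*g_i$. Thus $\mathcal U_i$ is a unit mass at $0$ plus the density $\varrho_i(\cdot-T_i)$. Put
$$h_i=\varrho_i-\varrho_i(\cdot-T_i),\qquad\tilde h_i=\mathcal U_i-\mathcal U_i(\cdot-T_i),\qquad h=\sum_i\alpha_ih_i.$$
Both $h_i$ and $\tilde h_i$ have total mass $T_i/L_i\in(0,1)$, and $\Delta=1-\hat h$. For a small $\lambda>0$,
$$\varrho_i(t)=\frac1{L_i}+O(e^{-2\lambda t}),\qquad\frac1{\Delta(s)}=1+\frac{c_1/2}{s-s_0}+\frac{\bar c_1/2}{s-\bar s_0}+\hat R(s),\qquad R(t)=O(e^{-2\lambda t}).\tag{10}$$
Here $c_1=2/\Delta'(s_0)$ has positive real part, and the bounds are uniform for $b$ near $b^*$.

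To see (10), write
$$\hat\varrho_i=\hat g_i+\frac{\hat g_i^2e^{-sT_i}}{1-\hat g_ie^{-sT_i}},\qquad \frac1\Delta=1+\hat h+\frac{\hat h^2}{\Delta}.$$
The last terms are $O(|s|^{-2})$, so their inversion contours can be moved to $\operatorname{Re}s=-2\lambda$. For small $\lambda$ this crosses only the poles at $0$ and at $s_0,\bar s_0$, respectively. We also take $\lambda$ so small that
$$\int(e^{\lambda u}-1)\,|h_i(u)|\,du<1-\frac{T_i}{L_i},\qquad\int(e^{\lambda u}-1)\,|\tilde h_i|(du)<\frac{T_i}{L_i}.\tag{11}$$
We fix $b>b^*$ with $\mu$ as small as Lemma 8 below requires.

*The family.* Let $u_i=\alpha_i\varphi_i$ and $m_i=u_iL_i$, with $\varphi_i$ as in Lemma 1(d). For a small $\delta>0$, let
$$M=\Big\lfloor\Big(\sum_iu_iT_i-\delta\Big)N\Big\rfloor.$$
Add $\lfloor\delta^2N\rfloor$ probes with $r=1$, $w=\delta^2/\kappa$ and $f=\kappa\delta^2/2$, and with $a$ so small that $\theta^*<w$. A probe has $K=1$, $\hat K=\kappa$ and $I\le\hat\theta<\delta^2$. For large $\kappa$, the family has batch ratio $\kappa$.

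Below, $C$, $c$ and $O(\cdot)$ do not depend on $\delta,N,\kappa$ or $t$ unless indicated. The symbol $o(1)$ denotes a bound that tends to $0$ as $\delta\to0$, provided $N$ is large enough in terms of $\delta$.

### C. An Equation for the Ghosts

We divide all counts by $\delta N$ and regard every content as released at time $0$. For a main class $i$, define:

- $A_i(t)$, the fetches up to time $t$;
- $D_i(t)$, the ghosts, that is, the copies fetched in $(t-T_i,t]$ and already evicted or discarded;
- $H_i(t)$, the contents with at least $K_i$ waiting requests.

Let $D=\sum_iD_i$ and $H=\sum_iH_i$. Let $\sigma(t)$ count the stale copies of all classes in the cache. Always $\sigma,H\le C/\delta$.

The number of releases up to $t\ge0$ is $S_i(t)=\lfloor m_iN\rfloor/(\delta N)+A_i(t-T_i)+D_i(t)$. Each release starts an Erlang clock for the next $K_i$ requests. Each refusal starts an exponential clock for the next request. Define the noises $\xi_i,\xi_i'$ by
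$$A_i+H_i=g_i*S_i+\xi_i,\qquad H_i(t)=\frac1{\delta N}\sum_{\text{refusals }s\le t}e^{-r_i(t-s)}+\xi_i'(t).\tag{12}$$
Write $\|x\|_t=\sup_{0\le s\le t}e^{-\lambda(t-s)}|x(s)|$ and
$$\nu(t)=\sum_i\big(\|\xi_i\|_t+\|\xi_i'\|_t\big)+e^{-\lambda t}/\delta.$$

**Lemma 6.** *For $0<\eta\le1$ and all large $t$,*
$$\mathbb P\Big(\sup_{[t,t+1]}\nu>\eta\Big)\le C_{\delta,\eta}\,e^{-c\eta^2\delta^2N},$$
*with $c$ independent of $\eta$. Also, $\sup_t\mathbb E[\nu(t)-e^{-\lambda t}/\delta]\to0$ as $N\to\infty$.*

*Proof:* Draw each clock when it starts. It is then independent of its starting time and of all earlier draws. Fix $t$, a class and a type of clock. Let $X\le CN$ be the number of clocks running at $t$. Let $X'$ be the sum, over clocks started by $t$, of the probabilities at their starts that they run past $t$. The corresponding noise is $\pm(X-X')/(\delta N)$.

The usual exponential supermartingale gives $\mathbb E\exp(xX-(e^x-1)X')\le1$ for all real $x$. Taking $x=\pm c\min(z,1)$ and using $X\le CN$ yields
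$$\mathbb P(|X-X'|>zN)\le2e^{-cN\min(z,z^2)}.$$

Apply this on a grid of mesh $c\min(z,1)$. Within a cell, $X$ and $X'$ change only through starts, completions and the decay of $X'$ at relative rate at most $r_i$. Starts and completions are bounded by the requests in the cell and in its shift by $-T_i$. Poisson tail bounds therefore extend the estimate to the supremum over a unit interval, with a prefactor $C(1+1/z)$.

Summing over past unit intervals, with thresholds growing like $e^{\lambda j}$, proves the first claim. Integrating the tails proves the second. ∎

Solving the first equation in (12) gives
$$A_i=\varrho_i*\big(\lfloor m_iN\rfloor/(\delta N)+D_i\big)+\mathcal U_i*(\xi_i-H_i).\tag{13}$$
By (10) and continuity of translation in weighted $L^1$, for $0\le d\le\sqrt\delta$,
$$A_i(t)-A_i(t-d)=u_id/\delta+O(\|H\|_t+\nu(t))+o(1)(1+\|D\|_t).\tag{14}$$
Define $v(t)=1+\sum_i\big(A_i(t)-A_i(t-T_i)-u_iT_i/\delta\big)$. Then (13) and a count of the $M$ slots give
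$$v=1+\sum_ih_i*D_i+\sum_i\tilde h_i*(\xi_i-H_i)+O(e^{-\lambda t}/\delta)+o(1),\qquad D-\sigma=v+o(1).\tag{15}$$
The last $o(1)$ includes the probes, whose scaled number is at most $\delta$.

**Lemma 7.** *Fix $C_0$ and let $\delta$ be small. Suppose $\|D\|_t+\|H\|_t+\nu(t)\le C_0$. Then no main content is refused at $t$, and*
$$D_i(t)=\alpha_iv^+(t)+O(\epsilon),\qquad\sigma(t)=v^-(t)+O(\epsilon),\qquad\epsilon=\|H\|_t+\nu(t)+o(1).$$
*The constants in $O(\epsilon)$ do not depend on $C_0$.*

*Proof:* Let $t-\max_iT_i\le s\le t$. Let $d_i(s)$ be the longest remaining life of a class $i$ ghost, or $0$ if there is none. By Lemma 1(a), fresh copies of one class leave in the order in which they were fetched. So the ghosts are exactly the copies fetched in $(s-T_i,\,s-T_i+d_i(s)]$.

By (14), $d_i(s)=O_{C_0}(\delta)$ and $D_i(s)=u_id_i(s)/\delta+O(\epsilon)$. Also by (14), another copy was fetched within time $O(\delta\epsilon)$ after that interval, and it is still cached. By Lemma 1(d) and $u_i=\alpha_i\varphi_i$, its index is at most $\delta\,(D_i(s)/\alpha_i+O(\epsilon))$. This is below every $U_j(K_j)$, so there is no refusal.

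Suppose $D_i(t)>0$, and let $s$ be the eviction time of the youngest class $i$ ghost. Then $d_i(t)=d_i(s)-(t-s)$, so $t-s=O_{C_0}(\delta)$. The evicted copy had the least index in the cache. This index was positive and equal to $\delta\,(D_i(s)/\alpha_i+O(\epsilon))$. Hence $\sigma(s)=0$, and $D_j(s)/\alpha_j\ge D_i(s)/\alpha_i-O(\epsilon)$ for all $j$.

By (15), $D_i(s)\le\alpha_iv(s)+O(\epsilon)$. By (14), $v(s)=v(t)+O(\epsilon)$. Thus $D_i(t)\le\alpha_iv^+(t)+O(\epsilon)$, and this is trivial if $D_i(t)=0$. Since $\sum_iD_i(t)\ge v^+(t)-o(1)$, these bounds are equalities up to $O(\epsilon)$. The formula for $\sigma$ follows from (15). ∎

Lemma 7 remains true if $\xi_0$ contains a uniformly bounded and Lipschitz term that is left out of $\nu$. Such a term contributes only $o(1)$ to (14).

Let $D^*=1/\Delta(0)>0$. Define $e$ on $t\ge0$ by $D-D^*=h*(D-D^*)+\sigma+e$. By (15),
$$e=\sum_ih_i*(D_i-\alpha_iD)+\sum_i\tilde h_i*(\xi_i-H_i)+O(e^{-\lambda t}/\delta)+o(1).\tag{16}$$
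By (10),
$$D=D^*+\operatorname{Re}Z+\sigma+e+R*(\sigma+e),\qquad Z'=s_0Z+c_1(\sigma+e),\quad Z(0)=0.\tag{17}$$
Since $\hat h(s_0)=1$, $Z$ is the convolution of $D-D^*$ with the kernel $c_1\int_u^\infty h(x)e^{s_0(u-x)}dx$. Hence
$$|Z(t)|\le C\|D-D^*\|_t.\tag{18}$$

### D. The Equilibrium Is Avoided

The next lemma is deterministic.

**Lemma 8.** *If $\mu>0$ is small enough, there is an $\varepsilon_0>0$ with the following property. Suppose $\|\sigma\|_{t_0}\le\varepsilon_0$ and $|Z(t_0)|\le D^*/2$. Suppose also that $\|e\|_t\le\varepsilon_0$ and $\min(D,\sigma)\le\varepsilon_0$ on $[t_0,t_1]$. Then, on this interval:*

(a) *$D\le3D^*$;*

(b) *$\sigma\le D$ whenever $|Z|\le3D^*/4$;*

(c) *once $|Z|\ge D^*/2$, this inequality persists.*

*Proof:* The constants in this proof are uniform for $b$ near $b^*$. Take a small $\gamma>0$, and let $\mu\le\gamma^2$ and $\varepsilon_0=\min(\gamma^2,\mu D^*/(8|c_1|))$. Work on the maximal interval from $t_0$ on which $|Z|<D^*+2\gamma$ and $|R*\sigma|<\gamma/4$.

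There $E=e+R*(\sigma+e)$ satisfies $|E|\le\gamma/3$, and (17) gives
$$\sigma=(-D^*-\operatorname{Re}Z-E)^++\min(D,\sigma)\le3\gamma.$$
If $\sigma>\varepsilon_0$, then $-\operatorname{Re}Z>D^*-\gamma/3$, so $\arg Z$ is within $C\sqrt\gamma$ of $\pi$. The modulus $|Z|$ changes at rate $O(\gamma)$. While $|Z|\ge D^*/2$, the argument turns at speed $\omega+O(\gamma)$.

So $\sigma>\varepsilon_0$ for a time at most $C\sqrt\gamma$ in each unit interval, and the integral of $\sigma$ over a unit interval is at most $C\gamma^{3/2}$. Hence $|R*\sigma|\le C\gamma^{3/2}<\gamma/8$. Also, $|Z|$ varies by at most $C\gamma^{3/2}$ in time $4\pi/\omega$.

The restriction on $\arg Z$ further gives
$$\frac{d|Z|}{dt}\le C\gamma^2-\tfrac12(\operatorname{Re}c_1)\,\sigma.$$
Suppose $|Z|$ first reaches $D^*+2\gamma$ at time $t$. Then $|Z|\ge D^*+\gamma$ on $[t-4\pi/\omega,t]$, and $Z$ makes a full turn in this interval. So $\sigma\ge\gamma/3$ for a time at least $c\sqrt\gamma$. Thus $|Z|$ has decreased over the interval by at least $c\gamma^{3/2}-C\gamma^2>0$, a contradiction.

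Both bounds therefore hold up to $t_1$, and (17) gives (a) and (b). By (b), $d|Z|/dt\ge\mu|Z|-2|c_1|\varepsilon_0>0$ when $D^*/2\le|Z|\le3D^*/4$. This gives (c). ∎

For $\eta_1>0$, let $\mathcal E_t$ be the event
$$\|\sigma\|_t+\|H\|_t+\sum_i\|D_i-\alpha_iD^*\|_t+\nu(t)\le\eta_1.$$

**Lemma 9.** *There is an $\eta_1>0$ such that, for all small $\delta$,*
$$\lim_{N\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb P(\mathcal E_t)=0.$$

*Proof:* *A change of measure.* Fix $t$ and a small $\chi>0$. Under a new law $\mathbb Q$, the clocks of the first $\lfloor u_0N\rfloor$ class $0$ releases after $t$ have rate $r_0(1+\chi\delta)$. Then
$$\mathbb E(d\mathbb Q/d\mathbb P)^2\le e^{u_0\chi^2\delta^2N}.\tag{19}$$
Under $\mathbb Q$, $\xi_0$ is the sum of a centred noise and the bias
$$\frac1{\delta N}\sum_{\text{these releases }s_j\le s}\big(e^{-r_0(s-s_j)}-e^{-r_0(1+\chi\delta)(s-s_j)}\big).$$
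The bias and its Lipschitz constant are at most $C\chi$. Let $\nu^{\mathbb Q}$ be $\nu$ with the bias removed. Lemma 6 holds for $\nu^{\mathbb Q}$ under $\mathbb Q$, by the same proof.

*Bounded noise.* Take a small constant $\eta_0$, and require $C\chi\le\eta_0$. Suppose $\mathcal E_t$ holds and $\nu^{\mathbb Q}\le\eta$ on $[t,t']$, where $\eta_1\le\eta\le\eta_0$. As long as $\|D\|\le4D^*$ and there has been no refusal of a main content since $t$, (12) gives $\|H\|\le C\eta$. Lemma 7 then excludes a first such refusal and gives
$$\sum_i\|D_i-\alpha_iD\|+\min(D,\sigma)\le C\eta+o(1).\tag{20}$$
By (16) and (18), Lemma 8 applies if $\eta_0$ is small, and it returns $D\le3D^*$. All jumps of $D$ and $H$ have size $1/(\delta N)$. So (20) and the conclusions of Lemma 8 hold throughout $[t,t']$.

*Escape.* Choose $c_2>0$ such that the exponent in Lemma 6 at level $\eta_0$ is at least $2c_2\delta^2N$. Fix $\chi$ with $u_0\chi^2<c_2$.

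Suppose $\mathcal E_t$ holds and $\nu^{\mathbb Q}\le\eta_1$ on $[t,t+\ell_1]$, where $\ell_1\ge2$. By (13), $\delta(S_0(t+u)-S_0(t))=u_0u+O(\delta)$ for $0\le u\le2$. So the bias at $t+u$ is $\chi\psi(u)+o(1)$, where
$$\psi(u)=u_0\int_0^{\min(1,u)}r_0(u-x)e^{-r_0(u-x)}dx.$$
Suppose $|Z|<D^*/2$ throughout this interval. Then $\sigma=O(\eta_1)+o(1)$ by Lemma 8(b) and (20). By (16) and (17),
$$Z(t+\ell_1)=\chi c_1e^{s_0\ell_1}\int_0^{\ell_1}e^{-s_0u}(\tilde h_0*\psi)(u)\,du+O_{\ell_1}(\eta_1)+o(1).$$
As $\ell_1\to\infty$, the integral tends to
$$\frac{1-e^{-s_0T_0}}{1-\hat g_0(s_0)e^{-s_0T_0}}\cdot\frac{u_0r_0(1-e^{-s_0})}{s_0(r_0+s_0)^2},$$
which is nonzero because $\mu>0$. Choose $\ell_1$ so that the main term has modulus above $D^*$. Then choose $\eta_1$, and then $\delta$, small enough for a contradiction.

So $|Z|$ reaches $D^*/2$ by time $t+\ell_1$. It stays at or above this level while $\nu^{\mathbb Q}\le\eta_0$. For small $\eta_1$, this excludes $\mathcal E_s$ by (18).

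*Counting.* Let $\mathcal T_t$ be the event that $\mathcal E_t$ holds and $\mathcal E_s$ fails for all $s\in[t+\ell_1,\,t+e^{c_2\delta^2N}]$. By Lemma 6 and a union bound,
$$\mathbb Q(\mathcal T_t)\ge\mathbb P(\mathcal E_t)-\varepsilon_N,$$
where $\varepsilon_N\to0$ uniformly in large $t$.

On every path, any $\lfloor e^{c_2\delta^2N}\rfloor$ consecutive integers contain at most $\ell_1+1$ times at which $\mathcal T_t$ holds. So the long run average of $\mathbb P(\mathcal T_t)$ is at most $Ce^{-c_2\delta^2N}$. By Cauchy–Schwarz and (19), $\mathbb Q(\mathcal T_t)^2\le e^{u_0\chi^2\delta^2N}\mathbb P(\mathcal T_t)$. Averaging over $t$ and using $u_0\chi^2<c_2$ finishes the proof. ∎

### E. Proof of Theorem 4

Let $\ell=1/\delta$.

**Lemma 10.** *There is an $\eta_2>0$ such that the following holds for small $\delta$. Suppose that for every $s\in[t-\ell,t+\ell]$,*
$$\sigma(s)\le\eta_2,\qquad\nu(s)\le\delta,\qquad\int_0^\infty e^{-\lambda|u-s|}\nu(u)\,du\le1.$$
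*Then $\mathcal E_t$ holds.*

*Proof:* By (15),
$$D-\sum_ih_i*D_i+\sum_i\tilde h_i*H_i\le2+\sigma+C\nu.$$
Evaluate this at $u$, multiply by $e^{-\lambda|u-s|}$ and integrate over $u\ge0$. The integrals are finite almost surely, because $D_i$ is bounded by a count of recent requests. A shift by $x\ge0$ changes the weight by a relative amount at most $e^{\lambda x}-1$. So (11) and $\sigma\le C/\delta$ give
$$\int_0^\infty e^{-\lambda|u-s|}(D+H)(u)\,du\le C\qquad\text{for }|s-t|\le\ell/2.$$

By (12), $H_i(s)\le C\int_s^{s+1}H_i+C\delta\le C$ in this range. Hence $\|H\|_s+\|\sigma\|_s\le C$ for $|s-t|\le\ell/3$. For such $s$, (15) gives
$$\|D\|_s\le C\big(1+\|\sigma\|_s+\|H\|_s+\nu(s)\big)+C\int_0^se^{-\lambda(s-u)}D(u)\,du\le C.$$
By Lemma 7, no main content is refused in this range. So (12) gives $\|H\|_s=o(1)$ for $|s-t|\le\ell/4$. Lemma 7 and (16) then give $\|D_i-\alpha_iD\|_s+\|e\|_s=o(1)$ for $|s-t|\le\ell/5$.

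By (18), $Z$ is bounded there. Solving (17) backwards,
$$Z(s)=e^{-s_0\ell/10}Z(s+\ell/10)-c_1\int_0^{\ell/10}e^{-s_0u}(\sigma+e)(s+u)\,du.$$
So $|Z(s)|\le C\eta_2/\mu+o(1)$ for $|s-t|\le\ell/10$. By (17), the same bound holds for $|D(s)-D^*|$. This gives $\mathcal E_t$ if $\eta_2$ and then $\delta$ are small. ∎

Now fix $\delta$ small enough for all the above and for step 1 below. It does not depend on $\kappa$. Call an event *typical* if its probability, averaged over integer $t$ in the long run, tends to $1$ as $N\to\infty$.

*1) Typically, the cache holds no probe at some time in $[t-2\ell,t-\ell]$.*

Suppose it holds one throughout. Then the least index is below $\delta^2$. So no main content is refused, and by Lemma 1 every fresh main copy that is evicted has remaining life at most $C\delta^2$.

From time $t-2\ell+\max_iT_i$ on, the ghosts of each class were therefore fetched within a window of length $C\delta^2$. Poisson tail bounds show that typically $D=O(\delta)$ from then until $t-\ell$, and $\|D\|\le C/\delta$ before then. By (12) and Lemma 6, typically $\|H\|_{t-\ell}+\nu(t-\ell)=o(1)$.

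Thus the first equation in (15) gives $v(t-\ell)=1+o(1)$. The second gives $v(t-\ell)\le o(1)$, a contradiction.

*2) Typically, the cache holds more than $\eta_2\delta N$ stale copies at some time $t'\in[t-\ell,t+\ell]$.*

The two noise conditions of Lemma 10 are typical, by Lemma 6 and Markov's inequality. By Lemma 9, $\mathcal E_t$ typically fails. So the condition on $\sigma$ in Lemma 10 typically fails.

*3) The probes are fetched repeatedly.*

Choose $\varsigma\in(0,1)$, independent of $N$ and $\kappa$, with $\varsigma\beta\le\eta_2\delta N/2$. Apply the law of large numbers on a finite grid. Typically, every subinterval of $[t-\ell,t+\ell+1]$ of length $\varsigma$ contains at most $\eta_2\delta N$ requests, and contains requests for at least $\varsigma\delta^2N/4$ distinct probes.

A request removes at most one stale copy. So the least index is $0$ throughout $[t',t'+\varsigma]$. A probe requested in this interval is either already cached, and hence was fetched after the time found in step 1, or is fetched now, because $U(k)\ge U(1)>0$.

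Thus $[t-2\ell,t+\ell+1]$ typically contains at least $\varsigma\delta^2N/4$ fetches of probes. Each costs $\kappa\delta^2/2$. For large $N$ we obtain
$$J_W\ge\frac{\varsigma\delta^4}{16(3\ell+1)}\,\kappa N,\qquad J_0\le\Big(\sum_{i=0}^2m_i\hat\theta_i+\delta^4\Big)N.$$
Neither coefficient depends on $\kappa$, which proves Theorem 4. ∎
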